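# On the almost sure selectivity of the BCM learning rule with a sliding threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Bienenstock–Cooper–Munro (BCM) rule, run on a single Markov stream of linearly independent patterns with non-negative overlaps, converges almost surely to a state that responds to exactly one pattern. The threshold is a running average of past activity, the weights are never projected or normalized, and boundedness is proved rather than assumed. Under mild conditions on the stream, the result holds from every initial state with a positive response, apart from one exact rest point. For general bounded Markov inputs we prove stability and convergence to the critical set of the BCM objective.

## 1 Introduction

We study a linear neuron that learns its weights from a stream of inputs by the BCM rule [2]. An input is reinforced when the response to it exceeds a threshold, and a smaller positive response is weakened. The threshold slides with the neuron's recent activity. This is a standard model of unsupervised learning, and in the quadratic form of Intrator and Cooper [9] it is an online method for projection pursuit. The central claim of the theory, made in 1982, is that the neuron becomes *selective*: among linearly independent patterns it ends up responding to exactly one.

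The analyses of this claim known to us make at least one of two simplifications.

1. The running average in the threshold is replaced by an expectation under the input law at the current weights [2, 6, 9, 13]. The quadratic rule is then a stochastic gradient method, and its stable equilibria are the selective states [9].
2. The random input is averaged out, and the resulting ordinary differential equation (o.d.e.) is studied near its equilibria or numerically [6, 19].

Neither simplification settles the claim for the rule itself.

1. The neuron does not know the input law. A lagging threshold destroys the gradient structure and can cause oscillation and chaos [19]. It can even cause explosion in finite time (Section 4).
2. The local stability of an averaged equation does not determine where a sample path goes from a given initial state.

The rule is a two time-scale stochastic approximation with Markov noise, but the general theory leaves three gaps. First, its convergence theorems [3, 10] assume bounded iterates. Stability criteria of Borkar–Meyn type [4], including the recent ones for Markov noise [16, 17], concern drifts of linear growth, and the BCM drift is superlinear. Second, the usual theorems on avoiding saddle points [5, 18] need noise in an unstable direction. At every BCM equilibrium the weight update vanishes for each individual pattern. Third, the silent state $w=0$ is a critical point with zero Hessian.

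In this work we close all three gaps and obtain, to our knowledge, the first global almost sure convergence theorem for the BCM rule with its sliding threshold. Stability comes from a pathwise estimate: the threshold overtakes the norm of the weights before that norm can reach a large new record. Saddle points are excluded by showing that reordering or replacing a few inputs sends the path away from them. The silent state is excluded by a monotone quantity.

Global convergence has recently been studied for deterministic Hebbian/anti-Hebbian dynamics [7, 15]. Those networks learn principal subspaces, and the results do not cover the BCM rule.

Section 2 describes the rule and its equilibria. Section 3 contains the theorems and their proofs. Section 4 gives examples concerning the assumptions, and Section 5 concludes.

## 2 Background and description of the BCM rule

Inputs $X_1,X_2,\dots\in\mathbb R^d$ are presented for one unit of time each. For $t\in[n,n+1)$ the response is $y(t)=w(t)\cdot X_n$, and the weights and the threshold obey

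$$\dot w=a_n\,y\,(y-\theta)\,X_n,\qquad \dot\theta=b_n\,(y^2-\theta). \tag{1}$$

Write $z=(w,\theta)$, $z_n=(w_n,\theta_n)=z(n)$ and $\eta_n=a_n/b_n$. The initial state $z_1\in\mathbb R^d\times[0,\infty)$ is deterministic. The threshold stays non-negative.

Let $\nu$ be the stationary law of the input, and put

$$C=E_\nu[xx^T],\qquad q(w)=w^TCw,\qquad R(w)=\tfrac13E_\nu[(w\cdot x)^3]-\tfrac14q(w)^2 .$$

Up to sign and scale, $R$ is the objective of [9]. Its gradient is

$$\nabla R(w)=E_\nu[(w\cdot x)^2x]-q(w)\,Cw .$$

The last term is a product of two expectations, and $\theta$ serves to estimate the first of them.

At a critical point $w^*$ of $R$ we use the following notation:

- (i) $\theta^*=q(w^*)$ and $z^*=(w^*,\theta^*)$;
- (ii) $h=Cw^*$ and $B=E_\nu[(2w^*\cdot x-\theta^*)xx^T]$;
- (iii) $H=\nabla^2R(w^*)=B-2hh^T$;
- (iv) $\Pi$ is the orthogonal projection onto the *unstable space*, which is spanned by the eigenvectors of $H$ with positive eigenvalue.

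We call $w^*$ a *strict saddle* if $\Pi\ne0$.

In the classical environment the inputs are linearly independent patterns $x^1,\dots,x^K$ with stationary probabilities $p_i>0$. The component of $w$ orthogonal to their span never changes and affects nothing, so we take $d=K$. With $y_i=w\cdot x^i$,

$$\nabla R(w)=\sum_ip_i\,y_i\,(y_i-q(w))\,x^i .$$

Hence, as in [9], there is exactly one critical point $w^S$ for each $S\subseteq\Omega=\{1,\dots,K\}$. We have $w^\emptyset=0$. For $S\neq\emptyset$, the responses are $y_i=1/p(S)=q(w^S)$ on $S$ and $y_i=0$ elsewhere, where $p(S)=\sum_{i\in S}p_i$. Put $z^S=(w^S,q(w^S))$. The selective states are those with $|S|=1$.

For $S\ne\emptyset$ and a vector $v$, put $\xi_i=v\cdot x^i$. At $w^S$ we have

$$v^THv=\sum_{i\in S}\frac{p_i}{p(S)}\xi_i^2-2\Big(\sum_{i\in S}\frac{p_i}{p(S)}\xi_i\Big)^2-\sum_{i\notin S}\frac{p_i}{p(S)}\xi_i^2 .$$

If $|S|\ge2$, a non-zero $\xi$ supported on $S$ with $\sum p_i\xi_i=0$ makes this positive, so $w^S$ is a strict saddle. The same formula shows that

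$$v^THv>0\quad\Longrightarrow\quad \xi\text{ is not constant on }S. \tag{2}$$

## 3 Almost sure convergence proof of the BCM rule

We first treat general inputs and then specialize to the classical environment.

### 3.1 The BCM rule with bounded Markov inputs

Our standing assumptions are as follows.

**(A1)** $\{X_n\}$ is a time-homogeneous Markov chain on a Borel subset of the closed unit ball, with kernel $P$ and invariant law $\nu$. For every monomial $f$ of degree at most three, the equation $g-Pg=f-E_\nu f$ has a bounded measurable solution.

**(A2)** $C$ is non-singular.

**(A3)** $a_n=an^{-\alpha}$ and $b_n=bn^{-\beta}$, where $0<\beta<\alpha\le1$ and $0<a<4b$.

The condition on the chain in (A1) holds for every finite irreducible chain and every uniformly ergodic chain. The unit bound is a normalization: dividing the inputs by $c$ amounts to multiplying $w$ by $c$ and $a$ by $c^2$. The rates need not be small or square summable.

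**Theorem 3.1.** *Assume (A1)–(A3).*

*(a) From every initial state, the solution of (1) exists for all time and is almost surely bounded.*

*(b) Almost surely $\theta_n-q(w_n)\to0$, and the limit set of $\{w_n\}$ is a connected set of critical points of $R$.*

*(c) If $w^*$ is a strict saddle, then $\Pr(w_n\to w^*)=0$ for Lebesgue-almost every initial state.*

The proof uses five lemmas. Call an input sequence *$\Gamma$-regular* if, for all $1\le m<n$ and all monomials $f$ of degree at most three,

$$\Big|\sum_{k=m}^{n-1}\big(f(X_k)-E_\nu f\big)\Big|\le\Gamma\sqrt{(n-m)\log n}.$$

Call it *regular* if this holds for some finite $\Gamma$.

**Lemma 1.** *The input sequence is almost surely regular.*

*Proof.* With $g$ from (A1), the sum equals

$$g(X_m)-g(X_n)+\sum_{k=m}^{n-1}\big(g(X_{k+1})-Pg(X_k)\big).$$

By Azuma's inequality there is a constant $c$ such that the last sum exceeds $c\sqrt{(n-m)\log n}$ in absolute value with probability at most $2n^{-3}$. These probabilities are summable over all pairs $m<n$. Apply the Borel–Cantelli lemma, and enlarge the constant to absorb the boundary terms and the finitely many exceptional pairs. ∎

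For $n\geq2$ put $\ell_n=\lceil\log^2n\rceil$ and $A_n=a_n\ell_n$. By (A3), $\eta_n$ decreases and

$$b_n\ell_n\to0,\qquad \eta_n\ell_n\to0,\qquad nb_n\to\infty .$$

If $n_{j+1}=n_j+\ell_{n_j}$, then $\sum_jA_{n_j}\ge\sum_{k\ge n_0}a_k=\infty$. We use regularity only through the following consequence.

**(W)** Over any $L\ge\ell_n$ consecutive indices below $2n$, the average of a monomial of degree at most three differs from its $\nu$-mean by $o(1)$ as $n\to\infty$. The bound depends only on $\Gamma$ and $n$.

**Lemma 2 (no explosion).** *For every input sequence in the unit ball and every initial state, the solution exists for all time.*

*Proof.* Consider the presentation of $X_n$, and put $\mu=\eta_n|X_n|^2<4$. Then

$$\dot y=b_n\mu\,y(y-\theta),$$

so $y$ keeps its sign. The weights move along $X_n$, so the solution stays bounded as long as $y$ does. If $y\le0$, then $|y|$ does not increase.

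Let $y>0$, so that $\mu>0$, and suppose that the solution explodes at a time $t^*\le n+1$. Since

$$\frac{d}{dt}(y-\mu\theta)=b_n\mu\,\theta(1-y)\le b_n\mu\,\theta,$$

the threshold must be unbounded. As $e^{b_nt}\theta(t)$ is non-decreasing, $\theta(t)\to\infty$ as $t\uparrow t^*$. The ratio $\rho=y/\theta>0$ satisfies

$$\dot\rho=b_n\,y\,\big[\mu(\rho-1)-\rho^2+1/\theta\big]. \tag{3}$$

Because $0<\mu<4$, there is $c>0$ with $\rho^2-\mu\rho+\mu\ge2c(1+\rho^2)$ for all $\rho$. Once $1/\theta\le c$, we obtain

$$\dot\rho\le-c\,b_ny(1+\rho^2)\le-2c\,b_ny\rho .$$

Also $\frac{d}{dt}\log\theta\le b_ny\rho$. Thus $\rho+2c\log\theta$ is non-increasing near $t^*$, which contradicts $\theta\to\infty$. ∎

**Lemma 3 (stability).** *For a regular input sequence, every solution is bounded.*

*Proof.* Since $\theta(t)\le\max\{\theta_1,\sup_s|w(s)|^2\}$, it suffices to bound $w$. Suppose that $w$ is unbounded. For large $r$, let $t$ be the first time at which $|w(t)|=r$, and put $n=\lfloor t\rfloor$. All asymptotic notation in this proof refers to $r\to\infty$, which forces $n\to\infty$ by Lemma 2.

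During the $k$-th presentation, $\frac{d}{dt}\frac12|w|^2=a_ky^2(y-\theta)$. So $|w|$ cannot increase while $\theta\ge|w|$. By continuity and the choice of $t$,

$$\theta(t)\le r .$$

Let $\lambda_0>0$ be the least eigenvalue of $C$, and define

$$M=\frac{2e^3}{\lambda_0},\qquad L=\max\Big\{\ell_n,\Big\lceil\frac{M}{b_nr}\Big\rceil\Big\},\qquad I=[n-L,\,t],\qquad Y=\int_Iy(s)^2\,ds .$$

For large $r$ we have $L\le1/b_n+1=o(n)$. Hence $a_k\le2a_n$ and $b_n\le b_k\le2b_n$ on $I$, and the integral of the threshold rate over $I$ is at most $3$. Solving the linear equation for $\theta$ gives, for $s\in I$,

$$\theta(t)\ge e^{-3}\Big(\theta(s)+b_n\int_s^ty^2\Big).$$

Therefore

$$\sup_I\theta\le e^3r,\qquad Y\le e^3r/b_n . \tag{4}$$

We bound the displacement $\Delta=\sup_{s\in I}|w(s)-w(t)|$ in two ways. First, (1), (4) and the Cauchy–Schwarz inequality give

$$\Delta\le2a_n\int_I(y^2+\theta|y|)\le2a_n\big(Y+e^3r\sqrt{2LY}\big)=O\Big(\eta_nr\big(1+\sqrt{b_nLr}\big)\Big). \tag{5}$$

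Second, let $Y_k$ be the integral of $y^2$ over $I_k=I\cap[k,k+1]$. During the $k$-th presentation $w$ moves along $X_k$ and $y=w\cdot X_k$ keeps its sign. So for $s,s'\in I_k$ and $X_k\neq0$,

$$|w(s)-w(s')|^2=\frac{|y(s)-y(s')|^2}{|X_k|^2}\le\frac{|y(s)^2-y(s')^2|}{|X_k|^2}\le2a_k\int_{I_k}y^2|y-\theta|\le4(1+e^3)\,a_nrY_k .$$

If $X_k=0$, the weights do not move. Summing the square roots over at most $L+1$ presentations gives

$$\Delta=O\big(\sqrt{a_nrLY}\big)=O\big(r\sqrt{\eta_nL}\big). \tag{6}$$

If $L=\ell_n$, then (6) gives $\Delta=o(r)$. Otherwise $b_nLr\le2M$, and (5) gives $\Delta=o(r)$. In both cases (W) yields

$$Y\ge\sum_{k=n-L}^{n-1}\big[(w(t)\cdot X_k)^2-2r\Delta\big]\ge(\lambda_0-o(1))\,Lr^2\ge(2e^3-o(1))\,\frac r{b_n}.$$

This contradicts (4). ∎

The next lemma is the two time-scale tracking argument of [3], developed for Markov noise in [10, 11]. We give a direct version because our rates need not be square summable.

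**Lemma 4 (tracking).** *For a regular input sequence, every solution satisfies the conclusions of Theorem 3.1(b).*

*Proof.* By Lemma 3, $z$ changes by $O(b_n\ell_n)=o(1)$ on $[n,n+\ell_n]$. The rates change by a factor $1+o(1)$ there. Hence (W) gives

$$\begin{aligned}
w_{n+\ell_n}&=w_n+A_n\big[\nabla R(w_n)+(q(w_n)-\theta_n)Cw_n+o(1)\big],\\
\theta_{n+\ell_n}&=\theta_n+b_n\ell_n\big[q(w_n)-\theta_n+o(1)\big].
\end{aligned}$$

Since $A_n=o(b_n\ell_n)$, the error $\varepsilon_n=\theta_n-q(w_n)$ satisfies

$$\varepsilon_{n+\ell_n}=(1-b_n\ell_n)\varepsilon_n+o(b_n\ell_n).$$

Along the times $n_{j+1}=n_j+\ell_{n_j}$ the coefficients $b_{n_j}\ell_{n_j}$ have infinite sum, so $\varepsilon_{n_j}\to0$. It follows that

$$w_{n_{j+1}}=w_{n_j}+A_{n_j}\big[\nabla R(w_{n_j})+o(1)\big].$$

We now use the following standard result [1, Proposition 4.1, Theorem 5.7 and Proposition 6.4]. Suppose that a bounded sequence obeys such a recursion, with positive steps that tend to zero and have infinite sum. Suppose also that $R$ is smooth and that its critical values have empty interior. Then the limit set of the sequence is a connected set of critical points.

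The condition on critical values holds by Sard's theorem. Since $z$ changes by $o(1)$ between $n_j$ and $n_{j+1}$, both conclusions extend to the full sequence. ∎

The last lemma says that two solutions which share their inputs, and which both converge to a saddle, cannot differ in an unstable direction. Its change of variable is a decoupling transformation of the kind used for linear two time-scale schemes in [12].

**Lemma 5 (separation).** *Fix a strict saddle $w^*$, a constant $\Gamma$ and a sequence $\delta_k\downarrow0$. For each $\gamma>0$ there is $n_0$ with the following property for all $n\ge n_0$. Let $z$ and $\tilde z$ be solutions on $[n,\infty)$, driven there by the same $\Gamma$-regular sequence, such that*

$$|z_k-z^*|\le\delta_k,\qquad|\tilde z_k-z^*|\le\delta_k\qquad(k\ge n).$$

*Then $(u,\vartheta)=z_n-\tilde z_n$ satisfies*

$$|\Pi(u-\eta_n\vartheta h)|\le\gamma\,\big(|u|+\eta_n|\vartheta|\big). \tag{7}$$

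*Proof.* Consider a window $[m,m+\ell_m]$ with $m\ge n$. Write $(u,\vartheta)$ for the difference of the solutions at its start, and put $A=A_m$ and $\eta=\eta_m$. A subscript $+$ denotes the value at its end. Every $o(\cdot)$ below is as $m\to\infty$, uniformly over the solutions and inputs in the statement.

Throughout the window both solutions are within $o(1)$ of $z^*$. By Gronwall's inequality their difference changes by $O(b_m\ell_m)(|u|+|\vartheta|)$. Linearizing (1) at $z^*$ and applying (W), we get

$$\begin{aligned}
u_+&=u+A\big[Bu-\vartheta h+o(|u|+|\vartheta|)\big],\\
\vartheta_+&=\vartheta+(A/\eta)\big[2h\cdot u-\vartheta+o(|u|+|\vartheta|)\big].
\end{aligned}$$

Put $\zeta=u-\eta\vartheta h$. We have $u-\zeta=o(|\vartheta|)$, $A/\eta=o(1)$ and $0\le\eta-\eta_+\le\eta\ell_m/m=o(A)$. Consequently

$$\begin{aligned}
\zeta_+&=\zeta+A\big[H\zeta+o(|\zeta|+|\vartheta|)\big],\\
\eta_+|\vartheta_+|&\le\eta|\vartheta|+A\big[2|h||\zeta|-|\vartheta|+o(|\zeta|+|\vartheta|)\big].
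\end{aligned}$$

Let $\lambda$ be the least positive eigenvalue of $H$. Choose $\epsilon\in(0,1)$ with $8\epsilon|h|\le\lambda$ and $\epsilon(1+|h|)\le\gamma$, and define

$$\Psi=|\Pi\zeta|-\epsilon|\zeta-\Pi\zeta|-\epsilon^2\eta|\vartheta| .$$

The symmetric matrix $\mathrm{Id}+AH$ expands the unstable space by at least $1+A\lambda$. For small $A$ it does not expand the orthogonal complement. If $\Psi>0$, then $|\zeta|\le2|\Pi\zeta|/\epsilon$, and so for all large $m$

$$\Psi_+-\Psi\ge A\Big[\lambda|\Pi\zeta|-2\epsilon^2|h||\zeta|+\epsilon^2|\vartheta|-o(|\zeta|+|\vartheta|)\Big]\ge\frac{A\lambda}4|\Pi\zeta|\ge\frac{A\lambda}4\Psi .$$

If $\Psi$ were positive at a large time $n$, iterating over consecutive windows would give $\Psi\to\infty$. This is impossible because both solutions are bounded. Hence $\Psi\le0$ at time $n$, which implies (7). ∎

*Proof of Theorem 3.1.* Parts (a) and (b) follow from Lemmas 1–4.

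For (c) we pull back a null set through the dynamics, as is done for gradient descent in [14]. Fix a regular input sequence. By Lemma 4, $w_n\to w^*$ implies $z_n\to z^*$. Suppose that this happens on a set of initial states of positive Lebesgue measure. By Egorov's theorem the convergence is uniform on some compact set $Z$ of positive measure.

The map $z_1\mapsto z_n$ is a composition of flow maps of smooth vector fields, so it is a diffeomorphism onto its image. The image $Z_n$ of $Z$ therefore has positive measure. Let $v$ be a non-zero unstable vector. For large $n$, Lemma 5 with $\gamma=1/2$ shows that $Z_n$ meets each line parallel to $(v,0)$ in at most one point. Then $Z_n$ is null, a contradiction.

Thus the exceptional initial states form a null set for almost every input sequence. Fubini's theorem gives (c). ∎

### 3.2 Convergence to a selective state

**Theorem 3.2.** *Consider the rule (1) with linearly independent patterns $x^1,\dots,x^K$ in the unit ball of $\mathbb R^K$, where $K\ge2$. Suppose that:*

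*(i) the rates satisfy (A3);*

*(ii) $\{X_n\}$ is an irreducible Markov chain on the patterns;*

*(iii) $x^i\cdot x^j\ge0$ for all $i,j$, and $w_1\cdot x^i>0$ for some $i$;*

*(iv) each pattern can be repeated, that is, $P_{ii}>0$ for all $i$;*

*(v) either $K\ge3$, or $K=2$ and $x^1\cdot x^2\le\min\{|x^1|^2,|x^2|^2\}$.*

*Then, unless $z_1=z^\Omega$, there is almost surely a random index $J$ such that*

$$w_n\cdot x^J\to\frac1{p_J},\qquad w_n\cdot x^i\to0\quad(i\ne J),\qquad\theta_n\to\frac1{p_J}.$$

*Without (iv) and (v), the same conclusion holds for Lebesgue-almost every initial state satisfying (iii).*

Independent presentations satisfy (ii) and (iv). Patterns with non-negative entries have non-negative overlaps, and patterns of equal length satisfy (v).

*Proof.* Assumptions (A1) and (A2) hold, and $R$ has finitely many critical points. By Theorem 3.1(b), $z_n$ converges almost surely to $z^S$ for a random set $S$. We must show that $|S|=1$.

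**Step 1: the limit is not silent.** Write $a(t)=a_{\lfloor t\rfloor}$, $\eta(t)=\eta_{\lfloor t\rfloor}$ and $m(t)=\max_iy_i(t)$. While $x^j$ is presented and $m>0$, assumption (iii) gives

$$\dot y_i=a(t)\,(x^i\cdot x^j)(y_j^2-\theta y_j)\ge-a(t)\,\theta\,m\qquad\text{for every }i .$$

Hence, for all $t$,

$$m(t)\ge m(1)\exp\Big(-\int_1^ta(s)\theta(s)\,ds\Big)>0. \tag{8}$$

Since $w^\Omega\cdot x^i=1$ for every $i$, the function $G(t)=w^\Omega\cdot w(t)-\eta(t)\theta(t)$ satisfies

$$\dot G=a(t)\,\theta\,(1-y)$$

between integer times. Its jumps are non-negative because $\eta_n$ decreases.

Suppose that $z_n\to0$. Then $G$ is bounded and eventually $y\le1/2$, so $\int_1^\infty a(s)\theta(s)\,ds<\infty$. By (8), $m$ stays bounded away from zero, a contradiction. Thus $S\ne\emptyset$.

Every $w^S$ with $|S|\ge2$ is a strict saddle, so Theorem 3.1(c) now proves the last sentence of the theorem.

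For the remaining steps assume (iv) and (v). Fix $z_1\ne z^\Omega$ and a set $S$ with $|S|\ge2$. Put $z^*=z^S$, and suppose for a contradiction that $\Pr(z_n\to z^*)>0$.

**Step 2: changing a few inputs.** Arguments based on a zero–one law and on paths with common future noise are classical for urn processes [8, 18]. We use one here to compare different orderings of the inputs.

By Lemma 1 and Egorov's theorem, there are $\Gamma$, $\delta_k\downarrow0$ and an event $\mathcal E$ of positive probability on which the input is $\Gamma$-regular and $|z_k-z^*|\le\delta_k$ for all $k$. By Lévy's zero–one law we can fix an input sequence in $\mathcal E$ along which

$$\Pr(\mathcal E\mid X_1,\dots,X_{n-1})\to1 .$$

From now on $z_n$ denotes the state along this fixed sequence.

A *word* is a finite sequence of pattern indices. It is *admissible* if it can follow $X_{n-1}$ with positive probability. Let $z^\sigma=(w^\sigma,\theta^\sigma)$ be the state reached from $z_n$ by presenting the word $\sigma$ from time $n$.

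Take two admissible words $\sigma,\sigma'$ with the same length and the same last letter, the length being bounded independently of $n$. Their conditional probabilities are bounded below. So for large $n$, the event $\mathcal E$ has conditional probability greater than $1/2$ given $X_1,\dots,X_{n-1}$ followed by either word. By the Markov property, the remaining inputs have the same conditional law in the two cases. Hence a single continuation puts both sequences in $\mathcal E$.

We may therefore apply Lemma 5 at the time when the words end. The value of $\eta$ at that time is $\eta_n(1+o(1))$. For each fixed vector $v$ in the unstable space we obtain, as $n\to\infty$,

$$v\cdot\big[w^\sigma-w^{\sigma'}-\eta_n(\theta^\sigma-\theta^{\sigma'})h\big]=o\big(|w^\sigma-w^{\sigma'}|+\eta_n|\theta^\sigma-\theta^{\sigma'}|\big). \tag{9}$$

**Step 3: the effect of a word.** At the state $z_n$, put

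$$y_i=w_n\cdot x^i,\qquad\varphi_i=y_i(y_i-\theta_n),\qquad\psi_i=y_i^2-\theta_n,\qquad N=\max_i\big(|\varphi_i|+|\psi_i|\big).$$

As a function of the state, $N$ is locally Lipschitz, and the speed of (1) is $O(b_nN)$. By Gronwall's inequality it stays within a constant multiple of its initial value during a word of bounded length. Hence $w(t)-w_n=O(a_nN)$ and $\theta(t)-\theta_n=O(b_nN)$ during the word. The values of $\varphi_i$ and $\psi_i$ at time $t$ are then, respectively,

$$\varphi_i-y_i\,(\theta(t)-\theta_n)+O(a_nN),\qquad \psi_i-(\theta(t)-\theta_n)+O(a_nN).$$

Here $a_n=o(b_n)$, and the rates change by a factor $1+O(1/n)=1+o(b_n)$. The average of $\theta(t)-\theta_n$ over the $k$-th letter of $\sigma$ is thus $b_ns_k+o(b_nN)$, where

$$s_k=\sum_{l<k}\psi_{\sigma_l}+\tfrac12\psi_{\sigma_k}.$$

Integrating (1) gives

$$\begin{aligned}
w^\sigma&=w_n+a_n\sum_k\big(\varphi_{\sigma_k}-b_ny_{\sigma_k}s_k\big)x^{\sigma_k}+o(a_nb_nN),\\
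\theta^\sigma&=\theta_n+b_n\sum_k\big(\psi_{\sigma_k}-b_ns_k\big)+o(b_n^2N).
\end{aligned} \tag{10}$$

Put $\xi_i=v\cdot x^i$, $\bar\xi=v\cdot h$, and

$$f_i=\xi_i\varphi_i-\bar\xi\psi_i,\qquad g_i=\xi_iy_i-\bar\xi .$$

Then (10) yields

$$v\cdot(w^\sigma-\eta_n\theta^\sigma h)=v\cdot(w_n-\eta_n\theta_nh)+a_n\sum_kf_{\sigma_k}-a_nb_n\sum_kg_{\sigma_k}s_k+o(a_nb_nN). \tag{11}$$

By (10), the right side of (9) is $o(a_nN)$. It is $o(a_nb_nN)$ when $\sigma'$ is a permutation of $\sigma$.

Fix $i\neq j$. By irreducibility we can choose, with bounded lengths, an admissible word $\pi$ ending in $i$, and a word $\kappa$ that can follow $i$, contains $j$ and ends in $i$. Let $\kappa'$ be $\kappa$ with one occurrence of $j$ doubled. By (iv), all the words compared below are admissible, and they all end in $i$.

Apply (9) and (11) to $\pi\kappa i$ and $\pi i\kappa$. These are permutations of each other, so

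$$\sum_k\big(g_i\psi_{\kappa_k}-g_{\kappa_k}\psi_i\big)=o(N).$$

The same holds with $\kappa'$ in place of $\kappa$. Subtracting the two relations gives

$$g_i\psi_j-g_j\psi_i=o(N). \tag{12}$$

Applying (9) and (11) to $\pi\kappa i$ and $\pi\kappa'$ gives

$$f_i-f_j=o(N). \tag{13}$$

Both relations hold for all $i,j$ and every unstable vector $v$.

**Step 4: the case $S\ne\Omega$.** Here $\theta^*=1/p(S)>1$. Take a non-zero unstable vector $v$. By (2), there are $i,j\in S$ with $\xi_i\ne\xi_j$. As $n\to\infty$, $N$ stays bounded, $y_i,y_j\to\theta^*$, and $\psi_i,\psi_j\to\theta^*(\theta^*-1)$. So (12) gives

$$(\theta^*)^2(\theta^*-1)(\xi_i-\xi_j)=0,$$

a contradiction.

**Step 5: the case $S=\Omega$.** Now all responses and the threshold equal $1$ at $z^*$, and

$$h=\sum_ip_ix^i,\qquad H=C-2hh^T,\qquad\bar\xi=\sum_ip_i\xi_i .$$

The point $z^*$ is a constant solution for every input sequence. Since $z_1\ne z^*$, uniqueness of solutions gives $z_n\ne z^*$ for all $n$. Moreover $N=O(|z_n-z^*|)$.

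Pass to a subsequence along which $(z_n-z^*)/|z_n-z^*|$ converges to a unit vector $(U,T)$. After division by $|z_n-z^*|$, the quantities $\varphi_i$ and $\psi_i$ converge to

$$\hat\varphi_i=U\cdot x^i-T,\qquad\hat\psi_i=2U\cdot x^i-T .$$

Apply Lemma 5 to $z$ and the constant solution, and take limits in (12) and (13). For every unstable vector $v$ we obtain

$$v\cdot U=0, \tag{14}$$

$$(\xi_i-\bar\xi)\hat\psi_j=(\xi_j-\bar\xi)\hat\psi_i\quad\text{for all }i,j, \tag{15}$$

$$\xi_i\hat\varphi_i-\bar\xi\hat\psi_i\quad\text{does not depend on }i. \tag{16}$$

Suppose that $\hat\psi=0$. Then $\hat\varphi_i=-T/2$ for all $i$, so (16) and (2) force $T=0$. This gives $U=0$, which is impossible. Therefore $\hat\psi\ne0$.

By (15), the linear map $v\mapsto(\xi_i-\bar\xi)_{i}$ sends the unstable space into the line spanned by $\hat\psi$. By (2) it is injective there. But $H$ is positive definite on $h^\perp$, so the unstable space has dimension at least $K-1$. This is a contradiction when $K\ge3$.

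Finally let $K=2$, and take $v\neq0$ with $Hv=\lambda v$ and $\lambda>0$. By (15), $\hat\psi_i=c(\xi_i-\bar\xi)$ for some $c\ne0$. By (14),

$$\sum_ip_i\big(\xi_i\hat\varphi_i-\bar\xi\hat\psi_i\big)=v^THU=0,$$

so the common value in (16) is zero. Substituting $\hat\varphi_i=(\hat\psi_i-T)/2$ shows that the distinct numbers $\xi_1,\xi_2$ are the roots of

$$c\,(\xi-\bar\xi)(\xi-2\bar\xi)-T\xi=0 .$$

Hence $\xi_1\xi_2=2\bar\xi^2$. Since $\bar\xi$ lies strictly between $\xi_1$ and $\xi_2$, it cannot be zero. After changing the sign of $v$ and relabelling the patterns, we may assume that $0<\xi_1<\bar\xi$, and then $\xi_2>2\bar\xi$. Assumption (v) now gives

$$0<\lambda\xi_1=x^1\cdot Hv=\sum_jp_j(x^1\cdot x^j)(\xi_j-2\bar\xi)\le|x^1|^2\sum_jp_j(\xi_j-2\bar\xi)=-|x^1|^2\bar\xi<0 .$$

This contradiction completes the proof. ∎

**Remark 1.** Assumption (iii) is used only in Step 1. Without it, the limit is almost surely either selective or silent.

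**Remark 2.** The last sentence of Theorem 3.2 covers every irreducible chain, including a fixed cyclic order of presentation.

**Remark 3.** Theorem 3.1 also applies to independent component analysis without whitening. Suppose that (A1) and (A3) hold and that $x=Ds$ under $\nu$, with $D$ invertible. Let the sources $s_k$ be independent and centred, with unit variance and third moments $\tau_k\ne0$. In the coordinates $u=D^Tw$,

$$R=\tfrac13\sum_k\tau_ku_k^3-\tfrac14|u|^4 .$$

At a critical point $u_k\in\{0,|u|^2/\tau_k\}$, so there is one critical point for each support. On that support the Hessian is $|u|^2\mathrm{Id}-2uu^T$. Every critical point with at least two non-zero coordinates is thus a strict saddle. For almost every initial state, the neuron almost surely either falls silent or extracts exactly one source.

## 4 Examples

**The constant 4 in (A3) is sharp.** Let $a\ge4b$ and $|X_1|=1$, and start with $y\ge2\theta>0$. At $\rho=2$, the bracket in (3) equals $a/b-4+1/\theta>0$. So $y\ge2\theta$ persists, and $\dot\theta\ge b(4\theta^2-\theta)$. If $\theta_1$ is large, the solution explodes during the first presentation.

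**Neither restriction on the initial state can be dropped.** The state $z^\Omega$ never moves. For orthogonal patterns every response keeps its sign. If no initial response is positive, the only possible limit among the points $w^S$ is then $0$.

**The separation of time-scales matters.** Take orthonormal patterns and $\alpha=\beta$. At the selective state for pattern $i$, the averaged o.d.e. restricted to $(y_i,\theta)$ has Jacobian

$$\begin{pmatrix}a&-a\\2b&-b\end{pmatrix}.$$

Its trace is positive when $a>b$. So for $b<a<4b$ solutions of (1) do not explode, yet every selective state is unstable for the averaged o.d.e. This is the instability studied in [19].

## 5 Conclusion

The quadratic BCM rule with a sliding threshold is almost surely stable under (A1)–(A3). In the classical environment, under the conditions of Theorem 3.2, it converges almost surely to a selective state.

The results concern a single neuron obeying (1) with decreasing rates. They do not cover the forward Euler discretization or networks with lateral inhibition. For two patterns that violate (v), or for chains that violate (iv), we have proved selectivity only from almost every initial state satisfying (iii). Extending the stability estimate to interacting neurons is a natural next step.
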